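# A Short Proof of the (2 + ε) Ratio for Bandwidth Allocation in Bounded Degree Trees and Storage Allocation in the Line

Claude

*Autonomous unpublished manuscript*

**Abstract** Bar-Yehuda, Beder, Cohen and Rawitz gave randomized $(2+\varepsilon)$-approximation algorithms for bandwidth allocation in bounded degree trees and for storage allocation in the line, both with uniform capacities. Their deterministic ratios are 3.542 and 2.582. We give a short, self-contained proof of a deterministic ratio of $2+\varepsilon$ for both problems, for every fixed $\varepsilon>0$, which implies all four results. The original proof for storage allocation rests on the "OPT versus LOAD" theorem of Buchsbaum et al. We replace that theorem by an elementary argument: intervals with comparable demands can be extended, at a small cost in load, so that they split into few laminar families, and a laminar family is packed by stacking.

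**Keywords** Approximation algorithms · Bandwidth allocation · Storage allocation · Laminar families

## 1 Introduction

### 1.1 The Problems

The input of the *bandwidth allocation problem* (BAP) is a tree $T$ with $m$ edges and a set $J$ of $n$ requests. Request $j$ has a path with edge set $P_j$, a demand $d_j\in[0,1]$ and a weight $w(j)\ge0$. A set $S\subseteq J$ is feasible if on each edge the demands of its requests sum to at most 1. We seek a feasible set of maximum weight. In the *extended* problem (EBAP), $P_j$ may be the edge set of any subtree.

A *packing* of $S$ in height $H$ assigns to each $j\in S$ a range $[h(j),h(j)+d_j]\subseteq[0,H]$, so that requests sharing an edge receive ranges with disjoint interiors. The *storage allocation problem* (SAP) asks for a set of maximum weight together with a packing of it in height 1.

### 1.2 Related Work

Bar-Noy et al. [2] obtained ratios 3 and 7 for BAP and SAP in the line, and Lewin-Eytan et al. [11] obtained ratio 5 for BAP in trees. Calinescu et al. [5] reached $2+\varepsilon$ for BAP in the line. They used dynamic programming for large demands, as did Chen et al. [8], and randomized rounding with alteration for small demands. Chekuri et al. [6] achieved this ratio in the line deterministically. Related rounding methods for trees include contention resolution [7] and, for unit demands, iterated relaxation [10].

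The results that we reprove are due to Bar-Yehuda et al. [3]. They gave randomized $(2+\varepsilon)$-approximation algorithms for BAP and EBAP in bounded degree trees and for SAP in the line. A separate local ratio argument gave them deterministic ratios of 3.542 for BAP, 2.582 for SAP, and a degree-dependent constant above 2 for EBAP. For SAP in the line, Mömke and Wiese later obtained ratio $2+\varepsilon$ with arbitrary capacities [12], and ratio $63/32+\varepsilon$ with uniform capacities by a much longer argument [13].

The deepest ingredient of [3] is a theorem of Buchsbaum et al. [4]. It states that requests in a line with maximum load $L$ and maximum demand $D$ can be packed in height $(1+O((D/L)^{1/7}))L$. Its proof first puts requests of equal demand into boxes, by a recursion that keeps track of unresolved requests and of free space in earlier boxes. General demands are then rounded into classes, and the boxing is iterated.

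### 1.3 Our Results

**Theorem 1** *For all fixed $\Delta$ and $\varepsilon>0$ there are deterministic polynomial time $(2+\varepsilon)$-approximation algorithms for*

*(a) BAP and EBAP in trees of maximum degree at most $\Delta$, and*

*(b) SAP in the line.*

This implies all the ratios of [3] listed above. Our contribution is the proof, whose only outside ingredient is that linear programs can be solved in polynomial time. (The local ratio algorithm of [3] does not need a linear program. Ours does.)

The main simplification is in part (b), where we prove the required packing theorem directly (Theorem 2). The key step, Lemma 5, extends the intervals so that they form few laminar families. It treats unequal demands together, leaves no request unresolved, and never reuses free space. When $D/L$ is below an absolute constant, the argument also improves the exponent $1/7$ of [4] to $1/5$.

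In part (a), one variance computation replaces both the local ratio analysis and the two-case tail estimate of [3]. It also leaves spare capacity, so no requests have to be discarded after packing in part (b).

We keep several earlier ideas. The split by demand, the dynamic programs, Observation 1 and rounding with alteration come from [3, 5, 8]. The derandomization is Raghavan's method of pessimistic estimators [14]. Repeated boxing and recursive subdivision of the line come from [4]. Rounding a monotone load profile to few steps is a familiar device (compare [1, 9]), and laminar sets of boxes appear in a different role in [13].

## 2 Preliminaries

### 2.1 Definitions and Notation

Request $j$ *uses* edge $e$ if $e\in P_j$. The *load* of $S$ on $e$ is $L_S(e)=\sum_{j\in S:\,e\in P_j}d_j$, and $\mathrm{LOAD}(S)=\max_e L_S(e)$. All input numbers and parameters are rational. Requests with zero demand or with no edges can always be accepted, so we assume that there are none.

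Root $T$ at a leaf. The *peak* of $j$ is the vertex of its subtree nearest to the root, and $E(j)$ is the set of edges of $P_j$ at the peak. Thus $|E(j)|\le\Delta$, and $|E(j)|\le2$ if $P_j$ is a path.

**Observation 1** *If $S\neq\emptyset$, then $\mathrm{LOAD}(S)$ is attained on an edge of $E(j)$ for some $j\in S$.*

*Proof* Let $e$ have maximum load. The peaks of the requests of $S$ that use $e$ lie on the path from $e$ to the root. Let $j$ have the lowest of these peaks, and let $f\in E(j)$ be the edge leading from it toward $e$ (possibly $f=e$). Every request of $S$ that uses $e$ also uses $f$. ∎

### 2.2 Narrow and Wide Instances

Fix $\varepsilon\in(0,1/8]$. We prove the ratio $2+8\varepsilon$, which suffices after rescaling $\varepsilon$. For a constant $\delta>0$ chosen later, a request is *narrow* if $d_j\le\delta$ and *wide* otherwise.

**Lemma 1** *Let $S_W$ be an optimal solution for the wide requests. Let $S_N$ be a solution for the narrow requests whose weight is at least $1-4\varepsilon$ times their optimum. Then the heavier of the two is $(2+8\varepsilon)$-approximate.*

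*Proof* Splitting an optimal solution into its wide and narrow parts gives $\mathrm{OPT}\le w(S_W)+w(S_N)/(1-4\varepsilon)$. Moreover, $1/(1-4\varepsilon)\le1+8\varepsilon$. ∎

## 3 Bandwidth Allocation

In this section we treat EBAP, which contains BAP.

### 3.1 Dynamic Programming for Wide Instances

**Lemma 2** *For fixed $\delta$ and $\Delta$, wide instances of EBAP can be solved optimally in polynomial time.*

*Proof* A *state* of an edge $e$ is a feasible solution all of whose requests use $e$. It has at most $1/\delta$ requests, so there are polynomially many states. States of two edges *agree* if every request that uses both edges is in both states or in neither. Since each $P_j$ is connected, feasible solutions correspond exactly to choices of one state per edge in which any two edges with a common vertex agree.

Charge $w(j)$ to one fixed edge of $P_j$, and let $w_e(\sigma)$ be the weight that the requests of state $\sigma$ charge to $e$. The largest weight that can be charged to $e$ and the edges below it, given $\sigma$, satisfies
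$$\Pi(e,\sigma)=w_e(\sigma)+\max\sum_f\Pi(f,\sigma_f).$$
Here $f$ ranges over the at most $\Delta-1$ edges immediately below $e$. The maximum is over the polynomially many choices of states $\sigma_f$ that agree with each other and with $\sigma$. Compute the table bottom up, choose the best state of the edge at the root, and trace back. ∎

### 3.2 Deterministic Rounding for Narrow Instances

Let $x$ be an optimal solution of the relaxation
$$\max\Big\{\sum_j w(j)x_j\ :\ \sum_{j:\,e\in P_j}d_jx_j\le1\text{ for all }e,\quad x\in[0,1]^J\Big\}.$$
Its value $\mathrm{OPT}^*$ is an upper bound on the optimum of both EBAP and SAP.

**Lemma 3** *Let $\gamma\ge1$, and suppose that $|E(j)|\le\gamma$ and $d_j\le\varepsilon^3/\gamma$ for all $j$. Then a set $S$ with $\mathrm{LOAD}(S)\le1-\varepsilon$ and $w(S)\ge(1-4\varepsilon)\mathrm{OPT}^*$ can be found in deterministic polynomial time.*

*Proof* Let $p=(1-3\varepsilon)x$. For $y\in\{0,1\}^J$ define
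$$X_{j,e}(y)=\sum_{i\ne j:\,e\in P_i}d_i(y_i-p_i),\qquad
\Phi(y)=\sum_j w(j)\,y_j\Big(1-\frac1{\varepsilon^2}\sum_{e\in E(j)}X_{j,e}(y)^2\Big).$$
Let $S(y)$ consist of the requests $j$ with $y_j=1$ and $X_{j,e}(y)\le\varepsilon$ for all $e\in E(j)$.

For $j\in S(y)$ and $e\in E(j)$, the load of $S(y)$ on $e$ is at most $d_j+(1-3\varepsilon)+X_{j,e}(y)\le1-\varepsilon$. Observation 1 gives $\mathrm{LOAD}(S(y))\le1-\varepsilon$. Also $w(S(y))\ge\Phi(y)$, because the $j$th term of $\Phi$ is at most $w(j)$ if $j\in S(y)$ and at most 0 otherwise.

It remains to find $y$ with $\Phi(y)$ large. Let the $y_i$ be independent with means $p_i$. Then $X_{j,e}$ is independent of $y_j$, and
$$\mathbb E[X_{j,e}^2]\le\sum_{i:\,e\in P_i}d_i^2p_i\le\varepsilon^3/\gamma .$$
Hence $\mathbb E[\Phi]\ge(1-\varepsilon)\sum_jw(j)p_j\ge(1-4\varepsilon)\mathrm{OPT}^*$.

Expand the cubic polynomial $\Phi$ and replace each $y_i^2$ by $y_i$. The result is affine in each variable, equals $\Phi$ on $\{0,1\}^J$, and has value $\mathbb E[\Phi]$ at $p$. Starting from $p$, move the coordinates one at a time to the better of 0 and 1. The value never decreases, so the final $S(y)$ is as required. ∎

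Theorem 1(a) follows from Lemmas 1–3 with $\gamma=\Delta$ and $\delta=\varepsilon^3/\Delta$. For paths, Lemma 3 applies with $\gamma=2$ in every tree, so it also covers the result of [3] on narrow instances in general trees.

## 4 Storage Allocation

We first adapt the dynamic program. We then show that in the line, for small enough $\delta$, the whole set found by Lemma 3 can be packed.

### 4.1 Wide Instances

**Lemma 4** *For fixed $\delta$ and $\Delta$, wide instances of SAP can be solved optimally in polynomial time.*

*Proof* Process the requests of an optimal solution in order of height. Lower each until it rests at 0 or on top of a request with which it shares an edge. Every height is now a sum of demands of distinct requests. This sum is at most 1, so it has at most $1/\delta$ terms. There are therefore polynomially many candidate heights.

Run the algorithm of Lemma 2 with two changes. A state includes a packing of its requests in height 1 at candidate heights, and agreeing states must give the same height to their common requests. ∎

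### 4.2 Narrow Instances

From now on $T$ is a line with vertices $0,\dots,m$, and each path is identified with a closed interval. A set of requests is *laminar* if any two of its intervals that share an edge are nested (possibly equal).

#### 4.2.1 Extending Requests to Laminar Families

We build sets of cut points $V_0\subseteq V_1\subseteq\cdots$, starting from $V_0=\{-1,m+1\}$. A *gap* of $V_i$ is an open interval between consecutive points of $V_i$. The *level* of a request is the least $i$ for which its original interval meets $V_i$. Round $i$ moves the endpoints of the level $i$ requests outward to a few positions, and these positions become the next cut points.

**Algorithm Extend**$(S,\eta)$. For $i=0,\dots,m+1$, initialize $V_{i+1}=V_i$ and do the following in every gap $(a,b)$ of $V_i$ that contains a vertex.

1. List the level $i$ requests whose right endpoint lies in $(a,b)$, by nonincreasing right endpoint. Let $s_t$ be the total demand of the first $t$ of them.
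2. Cut the list into consecutive groups. A group that starts at position $t$ ends at the last position $u$ with $s_u\le(1+\eta)s_t$. Give each request the right endpoint of the first member of its group.
3. Apply the mirror image of steps 1 and 2 to the level $i$ requests whose left endpoint lies in $(a,b)$.
4. Add the common endpoint of each group to $V_{i+1}$. If there are no groups, add any one vertex of $(a,b)$.

Each round adds a vertex as long as one is missing. So every request has a level between 1 and $m+1$, and the running time is polynomial.

**Lemma 5** *Let $\eta>0$ and $0<\mu\le2$. Suppose that $\mathrm{LOAD}(S)\le2$ and that all demands are at least $\mu$. Put $g=1+\log_{1+\eta}(2/\mu)$. Then Algorithm Extend increases the load of each edge by a factor of at most $1+\eta$, and the extended requests can be split in polynomial time into at most $2(2g+1)^2$ laminar sets.*

*Proof* Consider the list in step 1. Its requests meet $V_i$ and end inside $(a,b)$, so they all start at or before $a$ and use the edge $[a,a+1]$. Hence $\mu\le s_t\le2$ for all $t$. From the start of one group to the start of the next, $s_t$ grows by a factor greater than $1+\eta$. So the list has at most $g$ groups. The same holds in step 3, and thus each gap of $V_i$ splits into at most $2g+1$ gaps of $V_{i+1}$.

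*Load.* Let $e$ be an edge in $[a,b]$. The listed requests that originally use $e$ form a prefix of the list. If this prefix is empty, it stays empty. Otherwise step 2 lengthens it only to the end of the group of its last member, which multiplies its demand by at most $1+\eta$. The same holds in step 3.

In each round, only the two lists of one gap can gain the edge $e$. These two lists are disjoint, since no level $i$ request lies inside a gap of $V_i$. Lists of different rounds are disjoint as well. Summing over all these lists proves the load bound.

*Laminarity.* An endpoint of a level $i$ request either is in $V_i$ and stays fixed, or moves within its gap of $V_i$ to a point of $V_{i+1}$. Therefore:

> (∗) The extended interval of a level $i$ request lies inside a gap of $V_{i-1}$, and both its endpoints are in $V_{i+1}$.

A gap of $V_{i-1}$ contains fewer than $(2g+1)^2$ points of $V_{i+1}$. Color a level $i$ request by the parity of $i$ and the rank of its new left endpoint among these points. This uses at most $2(2g+1)^2$ colors.

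Take two extended intervals that have the same color and share an edge, with levels $i\le i'$. If $i=i'$, they lie in the same gap of $V_{i-1}$ and have the same left endpoint, so they are nested. Otherwise $i'\ge i+2$. By (∗), the second interval avoids $V_{i'-1}\supseteq V_{i+1}$, so it contains neither endpoint of the first. Since the two intersect, the second lies inside the first. ∎

#### 4.2.2 Packing Requests in Boxes

A *boxing* of $S$ of height $\beta$ is a partition of $S$ into nonempty parts, each packed in height $\beta$. Each part is represented by a *box*, which is a new request of demand $\beta$ whose interval contains the intervals of the part. In any packing, a box can be replaced by its contents, shifted up by the position of the box. In particular, boxes may be placed inside other boxes.

**Lemma 6** *Let $F$ be laminar with demands at most $D$, and let $\alpha>0$. In polynomial time one can find a boxing of $F$ of height $\alpha+D$ in which each edge $e$ is used by at most $L_F(e)/\alpha+1$ boxes.*

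*Proof* Order $F$ by nonincreasing length. Let $h(j)$ be the total demand of the earlier requests whose intervals contain that of $j$. For any $e\in P_j$, these are exactly the earlier requests that use $e$, by laminarity. So $h$ is a packing, and $h(j)<L_F(e)$ for all $e\in P_j$.

For $q=0,1,\dots$, let *layer* $q$ consist of the requests with $q\alpha\le h(j)<(q+1)\alpha$. The distinct maximal intervals of a layer are edge disjoint. Make one box for each of them, and place every request $j$ of the layer in the box that contains its interval, at height $h(j)-q\alpha<\alpha$. An edge $e$ is used by at most one box of layer $q$, and by none unless $q\alpha<L_F(e)$. ∎

The number of laminar sets in Lemma 5 depends on the smallest demand. We remove this dependence by boxing the very small requests first.

**Algorithm Box**$(S,k)$, for demands at most $k^{-5}$.

1. If $S=\emptyset$, return $\emptyset$.
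2. Let $S_0=\{j\in S:d_j\le k^{-10}\}$ and $S'=(S\setminus S_0)\cup\mathrm{Box}(S_0,k^2)$.
3. Extend $S'$ and split it into laminar sets by Lemma 5, with $\eta=1/k$ and $\mu=k^{-10}$.
4. Box each set by Lemma 6, with $\alpha=k^{-4}$ and $D=k^{-5}$. Return all these boxes.

In step 3 we have $g=O(k\log k)$. Fix an absolute constant $k_0\ge9$ such that $2(2g+1)^2\le k^3$ for all $k\ge k_0$.

**Lemma 7** *Let $k\ge k_0$ be an integer. Suppose that $\mathrm{LOAD}(S)\le1$ and that all demands are at most $k^{-5}$. Then Algorithm Box computes in polynomial time a boxing $B$ of $S$ of height $k^{-4}+k^{-5}$, with $L_B(e)\le L_S(e)+6/k$ for every edge $e$.*

*Proof* The parameter $k$ is squared in each call, and a call on a nonempty set has $k^5\le1/\min_jd_j$. So the number of calls and the bit lengths of the parameters are polynomial. Boxing never increases the number of requests, and hence the running time is polynomial.

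We use induction on the number of calls. The empty case is trivial. By induction, the boxes of $S_0$ have height $k^{-8}+k^{-10}$, so all demands in $S'$ lie in $[k^{-10},k^{-5}]$. Also $L_{S'}(e)\le L_S(e)+6/k^2\le2$. Thus Lemmas 5 and 6 apply. They give a boxing $B$ of $S'$, and hence of $S$. Summing over the at most $k^3$ laminar sets,
$$
\begin{aligned}
L_B(e)&\le(k^{-4}+k^{-5})\Big(\big(1+\tfrac1k\big)k^4L_{S'}(e)+k^3\Big)\\
&=\big(1+\tfrac1k\big)^2L_{S'}(e)+\tfrac1k+\tfrac1{k^2}\\
&\le L_{S'}(e)+\tfrac5k+\tfrac3{k^2}
\ \le\ L_S(e)+\tfrac5k+\tfrac9{k^2}
\ \le\ L_S(e)+\tfrac6k .\qquad∎
\end{aligned}
$$

**Theorem 2** *Let $k\ge k_0$ be an integer. Every set $S$ of requests in a line with $\mathrm{LOAD}(S)\le1$ and demands at most $k^{-5}$ can be packed in height $\mathrm{LOAD}(S)+6/k$ in deterministic polynomial time.*

*Proof* The boxes $B$ of Lemma 7 have a common height $\beta$. Scan them by left endpoint, and put each at the lowest nonnegative multiple of $\beta$ that is free. Every earlier box that obstructs the current one uses its first edge. So this packing has height at most $\mathrm{LOAD}(B)\le\mathrm{LOAD}(S)+6/k$. Now replace the boxes by their contents. ∎

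To compare with [4], let $S$ have maximum load $L$ and maximum demand $D$, with $D/L$ below a sufficiently small absolute constant. Scaling the load to 1 and taking $k=\lfloor(L/D)^{1/5}\rfloor$ gives a packing in height $(1+O((D/L)^{1/5}))L$.

*Proof of Theorem 1(b)* Choose an integer $k\ge\max\{k_0,6/\varepsilon\}$, and let $\delta=\min\{\varepsilon^3/2,\,k^{-5}\}$. Lemma 3, with $\gamma=2$, gives a set of narrow requests of load at most $1-\varepsilon$. Its weight is at least $1-4\varepsilon$ times the SAP optimum of the narrow requests. Theorem 2 packs this set in height 1. Lemma 4 solves the wide instance optimally, and Lemma 1 completes the proof. ∎

## References

1. Bansal, N., Chakrabarti, A., Epstein, A., Schieber, B.: A quasi-PTAS for unsplittable flow on line graphs. In: 38th STOC, pp. 721–729 (2006)
2. Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B.: A unified approach to approximating resource allocation and scheduling. J. ACM 48(5), 1069–1090 (2001)
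3. Bar-Yehuda, R., Beder, M., Cohen, Y., Rawitz, D.: Resource allocation in bounded degree trees. Algorithmica 54(1), 89–106 (2009)
4. Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in dynamic storage allocation. SIAM J. Comput. 33(3), 632–646 (2004)
5. Calinescu, G., Chakrabarti, A., Karloff, H.J., Rabani, Y.: Improved approximation algorithms for resource allocation. In: 9th IPCO. LNCS, vol. 2337, pp. 401–414 (2002)
6. Chekuri, C., Mydlarz, M., Shepherd, F.B.: Multicommodity demand flow in a tree and packing integer programs. ACM Trans. Algorithms 3(3) (2007)
7. Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. 43(6), 1831–1879 (2014)
8. Chen, B., Hassin, R., Tzur, M.: Allocation of bandwidth and storage. IIE Trans. 34, 501–507 (2002)
9. Datar, M., Gionis, A., Indyk, P., Motwani, R.: Maintaining stream statistics over sliding windows. SIAM J. Comput. 31(6), 1794–1813 (2002)
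10. Könemann, J., Parekh, O., Pritchard, D.: Multicommodity flow in trees: packing via covering and iterated relaxation. Algorithmica 68 (2014)
11. Lewin-Eytan, L., Naor, J., Orda, A.: Admission control in networks with advance reservations. Algorithmica 40(4) (2004)
12. Mömke, T., Wiese, A.: A (2 + ε)-approximation algorithm for the storage allocation problem. In: 42nd ICALP (2015)
13. Mömke, T., Wiese, A.: Breaking the barrier of 2 for the storage allocation problem. arXiv:1911.10871 (2019)
14. Raghavan, P.: Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci. 37(2), 130–143 (1988)
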